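# A Stationarity Test Valid for Every Gaussian Spectrum, and Its Exact Detection Boundary

Claude

*Autonomous unpublished manuscript*

*Abstract*—Tests of stationarity are usually calibrated under smoothness or mixing conditions, and a sharp spectral peak can destroy their level. We show that Gaussian processes need no such condition. We construct a multitaper test whose false alarm probability is at most $\alpha$ for every record length $T$ and every stationary Gaussian process. It rests on the fact that disjoint frequency bands can be reversed in time independently. To study its power, let the change in the log evolutionary spectrum stay bounded and move at speed at most $1/B$ in a fixed finite-dimensional space of continuous functions that contains the constants, where $T^\kappa\le B\le T$ for some $\kappa>0$. For every fixed initial spectrum with an almost everywhere positive density, allowing lines and long memory, the test asymptotically detects any change that exceeds $2\{6\log(T/B^{2/3})/B\}^{1/3}$ by a fixed factor. If the initial spectrum is a density bounded above and below, no test improves this constant, even one that knows the spectrum. We also give a non-asymptotic power bound, and a variant of the test for linear processes with an arbitrary filter and bounded or log-Sobolev innovations with a known constant.

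## I. INTRODUCTION

Whether a record may be treated as stationary is among the first questions asked in signal processing, geophysics and economics. The question is delicate because a stationary process can look far from stationary. Two nearby spectral lines produce slow beats, and leakage carries the beats to every frequency of a short-time spectral estimate.

In this work, we study the question for the *evolutionary spectra* of Priestley [2]. The classical test in that framework is due to Priestley and Subba Rao [3]. Xiang, Ding and Tarokh [1] analyzed Thomson's multitaper method [4] for evolutionary spectra and proposed a rank-based stationarity (RS) test built on Friedman's statistic [5]. For a stationary Gaussian AR(2) process with a sharp peak, they report that the multitaper version of the classical test rejects 78.7% of the time at nominal level 5%, whereas the RS test rejects 6.1% of the time. This raises two questions. Can a nontrivial test keep its level for *all* spectra? If so, how much power must it give up?

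The RS test itself does not have this property. We show that, under a mild condition on its tapers, its worst-case size over Gaussian AR(2) processes is one. Many other tests are available [7]–[12], most of them developed for locally stationary processes [6]. Their guarantees are asymptotic and assume summability, smoothness or weak dependence. Without such assumptions, the Gaussian null hypothesis contains every positive semidefinite Toeplitz covariance matrix, and so has as many free parameters as there are observations.

Nevertheless, we construct a test that has level $\alpha$ on this whole null hypothesis, at every sample size. For the slowly varying alternatives of Definition 1, it attains the detection boundary of a test that knows the spectrum, including the constant, whenever the spectrum is a density bounded above and below. It achieves the same constant for every other fixed spectrum with an almost everywhere positive density. To our knowledge, no earlier stationarity test has been shown to combine validity on the full Gaussian null hypothesis with optimal power.

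The closest work on optimality is that of Casini and Perron [13], who obtain minimax rates for breaks in bounded, differentiable evolutionary spectra under cumulant conditions. Enikeeva *et al.* [14] find the exact constant for a bump in the mean when the covariance is known. Our triangular weights and the scheme of our lower bound follow the theory of sup-norm testing in white noise [15], [16].

Several other ideas are borrowed. Phase-randomized surrogates [17] have been used to test stationarity [18], but they are exact only for circularly stationary Gaussian records [19]. Harris [20] obtains a finite-sample test of independence from stationarity alone. Reversal within independent *time* blocks is used in [21] to test reversibility, whereas we reverse frequency bands and need no independence in time. Our calibration uses Fisher's sign-flip principle, and it treats the unknown variance in the manner of Berger and Boos [22]. Proposition 1 uses a degeneration argument of the kind developed for regression in [23].

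Section II states the problem and defines the test. Section III presents the results. Section IV proves the level guarantee, and Sections V and VI analyze the power. The remaining proofs are in the appendices.

### A. Notation

Let $[a:b]\triangleq\{a,\ldots,b\}$. Frequencies lie on the circle $\mathbb T=(-\pi,\pi]$, and $|w|$ is the distance to $0$ on the circle. Let $d\lambda\triangleq dw/2\pi$. Spectral densities are taken with respect to $\lambda$. For functions, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(\lambda)$, and for vectors they are Euclidean. Logarithms are natural. Constants may change from line to line.

## II. THE TESTING PROBLEM

### A. Hypotheses

We observe a real record $X(1),\ldots,X(T)$. The null hypothesis $H_0$ is that it comes from a stationary Gaussian process, with any mean and any spectral measure.

To describe alternatives, let $Y(t)=\int e^{iwt}dZ(w)$ be a real zero-mean stationary Gaussian process, called the *carrier*. Write its spectral measure as $\mu=f\lambda+\mu_s$, where $\mu_s$ is singular. An oscillatory process has the form

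$$X(t)=\int A_t(w)e^{iwt}dZ(w),\qquad A_t(-w)=\overline{A_t(w)},\tag{1}$$

and its evolutionary spectrum is $|A_t|^2d\mu$. If the family in (1) has characteristic width $B$, then $|A_t(w)-A_s(w)|\le|t-s|/B$; see the proof of Lemma 1 in [1]. We use Lipschitz conditions of this kind directly.

*Definition 1:* Let $\Theta$ be a finite-dimensional space of continuous, real, even functions on $\mathbb T$. The class $\mathcal A(\mu,\Theta,B,\rho)$ consists of the processes (1) with $A_t=e^{\theta_t/2}$, where $\theta_t\in\Theta$ and

$$\theta_1=0,\quad\|\theta_t\|\le1,\quad\|\theta_{t+1}-\theta_t\|\le\frac1B,\quad\max_{s,t\in[1:T]}\|\theta_t-\theta_s\|\ge2\rho .$$

If $\Theta$ consists of the constants, then $X(t)=e^{\theta_t/2}Y(t)$ is uniformly modulated. The last condition then says that the log variance is at uniform distance at least $\rho$ from every constant.

### B. Size of the Rank-Based Test

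The RS test [1] evaluates a multitaper estimate $\hat f_t(w_j)$ at $I\ge2$ times and $J$ frequencies, and ranks the times within each frequency. Its statistic takes its largest possible value, $J(I-1)$, when the $J$ rankings agree.

*Proposition 1:* Fix $T$ and the tapers, with Fourier transforms $G_1,\ldots,G_K$. Suppose that $\sum_k|G_k(w_j)|^2>0$ for every $j$, and that the critical value is below $J(I-1)$. Then the supremum of the rejection probability of the RS test over stationary Gaussian AR(2) processes is one.

*Proof:* Let $X(t)=Z_1\cos\epsilon t+Z_2\sin\epsilon t$, where $Z_1,Z_2$ are independent standard normal variables. As $\epsilon\to0$, we have $X(t)=Z_1+\epsilon Z_2t+O(\epsilon^2)$, and hence

$$\hat f_t(w_j)-\hat f_s(w_j)=2\epsilon Z_1Z_2(t-s)\frac1K\sum_k|G_k(w_j)|^2+O(\epsilon^2).$$

With probability tending to one, the estimates at all $J$ frequencies are therefore strictly monotone in time, in the same direction. Such records form an open subset of the rejection region. Finally, the unit-variance AR(2) process with poles $re^{\pm i\epsilon}$ converges in law to $X$ as $r\uparrow1$. ∎

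### C. The Reversal Test

*1) Tapers and bands:* For each $K\in\{1,2,4,\ldots\}$, fix a smooth function $h_K:[0,1]\to[0,1]$ that is symmetric about $1/2$, vanishes near the endpoints, and equals one on $[\frac1{4K},1-\frac1{4K}]$. Let $N=q^4$, where $q\ge\max(4,K)$ is a power of two. Put

$$g(u)=N^{-1/2}h_K\Big(\frac{u-1/2}N\Big),\qquad G(v)=\sum_{u=1}^Ng(u)e^{-ivu}.$$

Four summations by parts give

$$|G(v)|\le C_K\sqrt N\,(1+N|v|)^{-4}.\tag{2}$$

Divide $\mathbb T$ into $J=q^2/2$ symmetric bands

$$\mathcal B_j=\{w:\ 2\pi(j-1)/q^2\le|w|<2\pi j/q^2\},$$

adding $\pi$ to the last one. Let $w_k=2\pi k/N$. In band $j$ we retain the indices $\mathcal K_j=[(j-1)q^2+q+1:jq^2-q]$. Thus $|w_k-w|\ge2\pi q/N$ whenever $k\in\mathcal K_j$ and $w\notin\mathcal B_j$. All sums over $k$ run over retained indices. The *leakage constant* $\ell$ is defined by

$$\ell^2\triangleq\sup_w\sum_{k:\,|w_k-w|\ge2\pi q/N}|G(w_k-w)|^2.\tag{3}$$

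By (2), $\ell^2\le C_KN^{-3/4}$.

*2) Amplitudes:* Split each $\mathcal K_j$ into *cells* $c$ of $K$ consecutive indices, and let $w_c$ be the first frequency in $c$. Split the record into $I=\lfloor T/N\rfloor$ blocks. For $a\in[1:I]$, let

$$U_{ak}=\sum_{u=1}^Ng(u)X((a-1)N+u)e^{-iw_ku},\qquad M_{ac}=\sqrt K\,\|U_{ac}\|,$$

where $U_{ac}=(U_{ak})_{k\in c}$. Then $(M_{ac}/K)^2$ is a multitaper estimate whose tapers are $K$ frequency shifts of $g$. Write $U_a=(U_{ak})_k$. Parseval's identity and the Cauchy–Schwarz inequality give, for any second array $U'$,

$$\|U_a\|^2\le\sum_{t\in\text{block }a}X(t)^2,\qquad\sum_c|M_{ac}-M'_{ac}|\le\sqrt{N/2}\,\|U_a-U_a'\|.\tag{4}$$

*3) Comparisons:* A *design* is a triple $(K,b,\omega)$ of the following form.

- The time weights are either $b_l=(m-|l|)_+$ or $b_l=(m-|l|)_+\mathbf 1\{l\le0\}$, for an integer $m\ge1$.
- The frequency weight $\omega$ is even, continuous and piecewise linear. Its nodes are the points of $\pi2^{-r}\mathbb Z$ for some integer $r\ge0$, and its values at the nodes are rational.

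Call a design *simple* if $K=m=1$ and, on $[0,\pi]$, $\omega$ is one on a run of consecutive nodes and zero on the other nodes. Number all designs by $d=1,2,\ldots$, placing the simple ones at the odd positions in order of increasing $r$. A simple design then has $d\le C4^r$.

A *comparison* consists of a design with $d\le T$, a block length $N\le T$ as above, and two blocks $a_1,a_2$ such that $a_1+l$ and $a_2-l$ lie in $[1:I]$ whenever $b_l>0$. It produces one contrast per band,

$$V_j=\sum_{c\subset\mathcal K_j}\omega(w_c)\sum_lb_l\,(M_{a_1+l,c}-M_{a_2-l,c}),\qquad j\in[1:J].\tag{5}$$

The two time windows in (5) are mirror images of each other.

*4) Decision:* Give each comparison the threshold

$$x=\log\frac{12\,d^2\nu^2}{\alpha\,\varpi(a_1)\varpi(a_2)},\qquad\varpi(a)=\frac1{2I}+\frac1{8\min(a,I+1-a)^2},$$

where $\nu=1+\lfloor\log_{16}(T/N)\rfloor$. Since $\sum_a\varpi(a)\le1$ and $\sum_{n\ge1}n^{-2}<2$,

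$$\sum_{\text{comparisons}}e^{-x}\le\alpha/3.\tag{6}$$

With $\hat\sigma^2=T^{-1}\sum_tX(t)^2$, define

$$\tau=\sqrt{2N}\,\|\omega\|_\infty\|b\|_1\,\ell\,(1+\sqrt{2x})\,\frac{5\hat\sigma}\alpha,\qquad p(V,\tau)=\inf_{z\ge0}e^{z\tau}\prod_{j=1}^J\frac{1+e^{-zV_j}}2 .$$

The *reversal test* rejects $H_0$ if $p(V,\tau)\le e^{-x}$ for some comparison. Its only inputs are the record and $\alpha$.

*Remark 1:* The reciprocal of the $j$th factor is $1+\tanh(zV_j/2)$, a smoothed rank of one window against the other in band $j$. Like the RS test, the reversal test compares times within each frequency. The term $\tau$ pays for leakage between frequencies.

## III. STATEMENTS OF THE MAIN RESULTS

The first result puts no condition on the spectrum or on the sample size.

*Theorem 1:* For every $\alpha\in(0,1)$, every $T$ and every stationary Gaussian process, the reversal test rejects with probability at most $\alpha$.

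The next result is a non-asymptotic power bound. It requires neither smoothness nor boundedness of the spectra.

*Theorem 2:* For $\alpha,\beta\in(0,1)$ there is a constant $C_*$ with the following property. Let $\sigma>0$ and $\mathsf EX(t)^2\le\sigma^2$ for all $t$. Let $Y_1,Y_2$ be zero-mean stationary Gaussian processes with spectral measures $\mu_1,\mu_2$ of mass at most $\sigma^2$. Assume that:

1) for each $i\in\{1,2\}$, $\mathsf E|X(t)-Y_i(t)|^2\le\epsilon^2\sigma^2$ on some interval of $n$ consecutive times in $[1:T]$;

2) on some interval $\Omega\subset[0,\pi]$, we have $\mu_1\ge(1+\rho)^2\mu_2$ and $\int_\Omega\sqrt{f_2}\,d\lambda\ge\gamma\sigma$, where $\gamma>0$ and $f_2$ is the density of the absolutely continuous part of $\mu_2$.

Put $\Lambda=\log(eT/(n\gamma))$. If

$$n\ge C_*\gamma^{-8}\Lambda^2\qquad\text{and}\qquad\rho\gamma\ge C_*\big(\epsilon+\sqrt{\Lambda/n}\big),$$

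then the reversal test rejects with probability at least $1-\beta$.

From now on, fix $\kappa>0$ and let $B=B_T$ satisfy $T^\kappa\le B\le T$.

*Remark 2:* Fix $\gamma$. Taking $\epsilon=0$ and $n$ proportional to $T$ shows that a relative change of order $T^{-1/2}$ between two long stationary stretches is detected. Next, consider (1) with characteristic width $B$, where $X$ and its carrier have variances at most $\sigma^2$. Freezing the amplitude at two times gives $Y_1,Y_2$ with $\epsilon=n/B$. The choice $n=\lceil(B^2\log T)^{1/3}\rceil$ then gives detection at $\rho$ of order $(\log T/B)^{1/3}$, uniformly over the spectra satisfying condition 2).

The next two theorems identify the constant in this rate for the class of Definition 1. Let

$$\rho_*\triangleq\left(\frac{6\log(T/B^{2/3})}B\right)^{1/3}.$$

*Theorem 3:* Fix $\alpha,\eta\in(0,1)$, a space $\Theta$ as in Definition 1, and a spectral measure $\mu=f\lambda+\mu_s$ with $f>0$ almost everywhere. As $T\to\infty$, the rejection probability of the reversal test tends to one uniformly over $\mathcal A(\mu,\Theta,B,(1+\eta)\rho_*)$.

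*Theorem 4:* Suppose in addition that $\Theta$ contains the constants, that $\mu_s=0$, and that $f$ is bounded away from zero and infinity. Consider any sequence of tests, possibly depending on $\mu$, $\Theta$ and $B$, that reject with probability at most $\alpha$ when $X=Y$. Then their smallest power over $\mathcal A(\mu,\Theta,B,(1-\eta)\rho_*)$ has upper limit at most $\alpha$.

For the carriers of Theorem 4, enlarging the null hypothesis from one known process to all stationary Gaussian processes thus leaves the detection boundary unchanged. Theorem 3 covers every nondeterministic Gaussian carrier, although its convergence is not claimed to be uniform in $\mu$.

Some assumption on the distribution is unavoidable. Multiply Gaussian white noise by $1+\frac12\cos(2\pi(t+s)/T)$. If $s$ is uniform on $[1:T]$, the product is strictly stationary. A test that is valid for all stationary processes therefore has power at most $\alpha$ for some fixed $s$.

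Normality can, however, be replaced by linearity if one gives up the exact constant. Let $\mathcal L(\varsigma)$ be the class of processes $\sum_{r\in\mathbb Z}\psi_r\xi_{t-r}$, where $\psi$ is any square-summable real sequence and the $\xi_r$ are i.i.d. with mean zero and variance one. We require that

$$\mathsf P(|F-\mathsf EF|>u)\le2e^{-u^2/\varsigma^2}\tag{7}$$

for all $u>0$ and every convex 1-Lipschitz function $F$ of finitely many $\xi_r$. For a suitable $\varsigma$, this holds for bounded innovations and for innovations satisfying a log-Sobolev inequality [24].

*Theorem 5:* For given $\alpha$ and $\varsigma$, there is a test with level $\alpha$ on $\mathcal L(\varsigma)$ for every $T$. It satisfies the power bound of Theorem 2, with $C_*$ depending also on $\varsigma$, when $Y_2\in\mathcal L(\varsigma)$, $Y_1$ has the law of $(1+\rho)Y_2$, and $\Omega=[0,\pi]$.

Three ingredients drive the proofs. First, the band components of a stationary Gaussian process are independent and reversible, so the contrasts (5) have independent random signs up to leakage. Second, a sum of spectral *amplitudes* has variance $O(N\sigma^2)$ for every spectrum of mass $\sigma^2$, which is false for a sum of powers. Third, a Poincaré inequality for even functions gives the sharp variance constant, and a suitable weight $\omega$ makes the singular part of the spectrum negligible.

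## IV. LEVEL OF THE TEST

*Lemma 1:* The function $p$ has the following properties, for $\tau\ge0$.

a) If $V_j\ge V_j'-e_j$ with $e_j\ge0$, then $p(V,\tau)\le p(V',\tau+\sum_je_j)$.

b) If $\sum_jV_j>2\tau+\sqrt{2x}\,\|V\|$, then $p(V,\tau)\le e^{-x}$.

c) If the $V_j$ are independent and symmetric, then $\mathsf P(p(V,0)\le u)\le u$.

*Proof:* Part a) follows from $1+e^{-zV_j}\le e^{ze_j}(1+e^{-zV_j'})$. For b), use $\log\frac{1+e^{-y}}2\le-y/2+y^2/8$ and minimize over $z$. For c), let $y_j$ be independent random signs. Markov's inequality gives

$$\mathsf P\Big(\sum_jy_jV_j\ge\sum_jV_j\,\Big|\,V\Big)\le\inf_{z\ge0}\mathsf E\Big[e^{\frac z2\sum_j(y_j-1)V_j}\,\Big|\,V\Big]=p(V,0).$$

The left side is the upper tail function of $\sum_jV_j$ given $(|V_j|)_j$, evaluated at the observed sum. It is therefore at most $u$ with probability at most $u$. ∎

*Proof of Theorem 1:* Write $X(t)=m_X+\int e^{iwt}dZ(w)$ and $\sigma^2=\mathsf EX(t)^2$. If $\sigma=0$, the test never rejects. Assume that $\sigma>0$, and fix a comparison.

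*Step 1 (reversal).* The processes $X^{(j)}(t)=\int_{\mathcal B_j}e^{iwt}dZ(w)$ are real, stationary, jointly Gaussian and mutually uncorrelated. Hence they are independent. For $k\in\mathcal K_j$, compute $U^*_{ak}$ from $X^{(j)}$ in place of $X$, and let $V^*$ be the resulting contrasts. The $V_j^*$ are independent.

The covariance function of $X^{(j)}$ is even, so its law is invariant under the reflection $t\mapsto(a_1+a_2-1)N+1-t$. This reflection exchanges blocks $a_1+l$ and $a_2-l$ and reverses the order within them. Since $g$ is symmetric and the data are real, reversing a block does not change the moduli of its coefficients. The reflection therefore sends $V_j^*$ to $-V_j^*$. By Lemma 1c),

$$\mathsf P\big(p(V^*,0)\le e^{-x}\big)\le e^{-x}.\tag{8}$$

*Step 2 (leakage).* For $k\in\mathcal K_j$,

$$U_{ak}-U^*_{ak}=m_XG(w_k)+\int_{\mathbb T\setminus\mathcal B_j}e^{iw(a-1)N}G(w_k-w)\,dZ(w).$$

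By (3), $\mathsf E\|U_a-U_a^*\|^2\le\ell^2\sigma^2$. Express all these differences as affine functions of one standard normal vector. Each norm $\|U_a-U^*_a\|$ then has mean and Lipschitz constant at most $\ell\sigma$. Consequently,

$$\sum_lb_l\big(\|U_{a_1+l}-U^*_{a_1+l}\|+\|U_{a_2-l}-U^*_{a_2-l}\|\big)$$

has mean and Lipschitz constant at most $2\|b\|_1\ell\sigma$. By Gaussian concentration [24] and (4), with probability at least $1-e^{-x}$,

$$\sum_j|V_j-V_j^*|\le\sqrt{2N}\,\|\omega\|_\infty\|b\|_1\,\ell\,(1+\sqrt{2x})\,\sigma.\tag{9}$$

*Step 3 (unknown scale).* Diagonalizing the covariance of the record gives $\hat\sigma^2/\sigma^2=\sum_r(s_r\xi_r+t_r)^2$, with independent standard normal $\xi_r$ and $\sum_r(s_r^2+t_r^2)=1$. For $z>0$,

$$\mathsf Ee^{-z(s\xi+t)^2}=\frac{\exp\{-zt^2/(1+2zs^2)\}}{\sqrt{1+2zs^2}}\le\frac1{\sqrt{1+2z(s^2+t^2)}}.$$

Thus $\mathsf Ee^{-z\hat\sigma^2/\sigma^2}\le(1+2z)^{-1/2}$. Taking $z=1/(2u^2)$ gives $\mathsf P(\hat\sigma\le u\sigma)\le\sqrt e\,u$. In particular, $\sigma\le5\hat\sigma/\alpha$ with probability at least $1-\alpha/3$.

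On this event, (9) and Lemma 1a) imply $p(V^*,0)\le p(V,\tau)$. Summing the error probabilities in (8) and (9) over all comparisons and using (6) bounds the rejection probability by $\alpha/3+\alpha/3+\alpha/3$. ∎

## V. POWER FOR ARBITRARY SPECTRA

### A. Fluctuations of Amplitude Sums

Compute the amplitudes from a zero-mean stationary Gaussian process $Y$ with spectral measure $\mu$. For real weights $\chi_{ac}$, let $F=\sum_{a,c}\chi_{ac}M_{ac}$, and let $F_j$ be the contribution of band $j$. For complex numbers $\zeta_{ak}$ with $\sum_{k\in c}|\zeta_{ak}|^2\le K$ in every cell, define

$$D(w)=\frac12\sum_{a,c}\chi_{ac}e^{iw(a-1)N}\sum_{k\in c}\big[\overline{\zeta_{ak}}\,G(w_k-w)+\zeta_{ak}\,G(-w_k-w)\big].\tag{10}$$

This is the trigonometric polynomial in which $e^{iwt}$, for $t=(a-1)N+u$, has the coefficient

$$g(u)\,\mathrm{Re}\sum_c\chi_{ac}\sum_{k\in c}\overline{\zeta_{ak}}\,e^{-iw_ku}.\tag{11}$$

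*Lemma 2:* We have $\mathrm{Var}(F)\le\frac12\sup_\zeta\int|D|^2d\mu$. Moreover, both $\mathrm{Var}(F)$ and $\sum_j\mathrm{Var}(F_j)$ are at most

$$C_KN\mu(\mathbb T)\Big(\sum_a\max_c|\chi_{ac}|\Big)^2.$$

*Proof:* Write the record as $\Sigma^{1/2}\xi$ with $\xi$ standard normal. Then $F$ is an even Lipschitz function of $\xi$. Its Hermite expansion has no term of degree one, so $\mathrm{Var}(F)\le\frac12\mathsf E\|\nabla_\xi F\|^2$.

Each $U_{ac}$ either vanishes identically, in which case we drop it, or is nonzero almost surely. The derivative of $F$ with respect to $Y(t)$ is (11) with $\zeta_{ak}=\sqrt KU_{ak}/\|U_{ac}\|$. Therefore

$$\|\nabla_\xi F\|^2=\int|D|^2d\mu,\tag{12}$$

which proves the first claim. By (2), $\sum_k|G(\pm w_k-w)|\le C_K\sqrt N$ for all $w$. This bounds $|D|$ uniformly and gives the stated bound for $\mathrm{Var}(F)$. Finally, $\sum_j\mathrm{Var}(F_j)$ is the average of $\mathrm{Var}(\sum_jy_jF_j)$ over all sign vectors $y$, and the same bound applies to each of these. ∎

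### B. Proof of Theorem 2

In this proof, $C$ depends only on $\alpha$ and $\beta$, and $c_0>0$ is an absolute constant. The Cauchy–Schwarz inequality gives $\gamma^2\le\lambda(\Omega)\le1$.

Let $N$ be the largest power of $16$ with $2N\le n$. The two intervals in condition 1) contain complete blocks $a_1$ and $a_2$. Choose $r$ with $\gamma^2/128<2^{-r}\le\gamma^2/64$. Take the simple design whose weight $\omega$ is one exactly at the nodes in $\Omega$ that are at least two node spacings from both ends of $\Omega$. Its index is $O(\gamma^{-4})$. For $C_*$ large, this comparison is therefore used by the test, and $x\le C\Lambda$.

For $i\in\{1,2\}$, define

$$s_{ik}^2=\int_{|w-w_k|<2\pi q/N}|G(w_k-w)|^2d\mu_i(w).$$

The range of integration lies in $(0,\pi)$. The part of the $k$th coefficient of $Y_i$ that comes from this range is thus a circular complex normal variable, with mean modulus $\frac{\sqrt\pi}2s_{ik}$. By (3), the remaining parts have total mean square at most $\ell^2\sigma^2$. If $\omega(w_k)>0$ and $C_*$ is large, the range lies in $\Omega$, and hence $s_{1k}\ge(1+\rho)s_{2k}$.

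For $|v|\le\pi/N$, we have $|G(v)|=\sum_ug(u)\cos\big(v(u-\frac{N+1}2)\big)\ge c_0\sqrt N$. The Cauchy–Schwarz inequality then gives

$$s_{2k}\ge c_0N\int_{|w-w_k|\le\pi/N}\sqrt{f_2}\,d\lambda.\tag{13}$$

The intervals in (13) with $\omega(w_k)=1$ cover $\Omega$ up to a set of measure at most $3\cdot2^{-r}+O(1/q)$. This is at most $\gamma^2/4$, because $n\ge C_*\gamma^{-8}$. The integral of $\sqrt{f_2}$ over the uncovered set is then at most $\gamma\sigma/2$. Put $S_j=\frac{\sqrt\pi}2\sum_{k\in\mathcal K_j}\omega(w_k)s_{2k}$. By (13) and (4),

$$\sum_jS_j\ge c_0\gamma\sigma N,\qquad\|S\|^2\le q^2\sum_ks_{2k}^2\le N^{3/2}\sigma^2.\tag{14}$$

Let $W$ be the vector of contrasts computed with $Y_1$ in block $a_1$ and $Y_2$ in block $a_2$. Set $V'=W-\mathsf EW+\rho S$. By (4), condition 1) and the preceding estimates, there are $e_j\ge0$ such that

$$V_j\ge V_j'-e_j,\qquad\mathsf E\sum_je_j\le C\sigma(N\epsilon+\sqrt N).$$

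Lemma 2, applied to each block separately, gives $\mathrm{Var}(\sum_jW_j)+\sum_j\mathrm{Var}(W_j)\le CN\sigma^2$. Also $\mathsf E\tau\le C\sigma\sqrt{N\Lambda}$. By (14) and Markov's inequality, with probability at least $1-\beta$,

$$\sum_jV_j'-\sqrt{2x}\,\|V'\|-2\tau-2\sum_je_j\ \ge\ \rho\sigma\big(c_0\gamma N-C\sqrt\Lambda\,N^{3/4}\big)-C\sigma\big(N\epsilon+\sqrt{N\Lambda}\big).$$

The right side is positive when $C_*$ is large. By Lemma 1a) and b), the test rejects. ∎

## VI. THE EXACT DETECTION BOUNDARY

### A. Limits for a Fixed Carrier

Fix a carrier $Y$ with $\mu(\mathbb T)=\sigma^2$, fix a design, and let $N\to\infty$. For a continuous, real, even function $\psi$, let $U^\psi$ be computed from the filtered process $\int\psi(w)e^{iwt}dZ(w)$. Then

$$\mathsf E\sum_c\|U^\psi_{ac}-\psi(w_c)U_{ac}\|^2=\sum_c\sum_{k\in c}\int|\psi(w)-\psi(w_c)|^2|G(w_k-w)|^2d\mu=o(N).\tag{15}$$

To see this, split each integral at $|w_k-w|=2\pi q/N$. Use continuity and $\sum_k|G(w_k-w)|^2\le N$ on the near part, and (3) on the far part. The estimate is uniform over sets of $\psi$ that are compact in the uniform norm.

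The next lemma is proved in Appendix A.

*Lemma 3:* Compute $M$ and $V$ from $Y$.

a) Uniformly over compact sets of continuous even functions $\phi$,

$$\Big|\frac2N\sum_c\phi(w_c)\,\mathsf EM_{ac}-\int\phi\sqrt f\,d\lambda\Big|\le\frac{2\sigma\|\phi\|_\infty}{\sqrt K}+o(1).$$

b) There is a constant $C_{K,b}$, not depending on $\omega$, such that

$$\frac{\mathsf E\|V\|^2}N\le\frac{\|b\|^2}4\int\omega^2f\,d\lambda+C_{K,b}\int\omega^2d\mu_s+o(1),$$

$$\frac{\mathrm{Var}\|V\|}N\le C_{K,b}\int\omega^2d\mu_s+o(1),$$

uniformly over the positions $a_1,a_2$ for which the two windows are disjoint.

### B. Proof of Theorem 3

Let $\rho=(1+\eta)\rho_*$ and $L=B\rho$, and fix a small $\delta>0$. Below, $C$ depends only on $\Theta$ and $\sigma$. The $O$ and $o$ terms may depend on $\delta$ and on the fixed quantities in the theorem, but they are uniform over the class. Note that $\|\theta\|_\infty\le C\|\theta\|$ on $\Theta$.

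*Step 1 (a finite set of designs).* Choose $R\ge1$ with $\lambda(f<R^{-2})\le\delta^2$. Then choose $K\ge(R/\delta)^2$ and an integer $m_0\ge R/\delta$. Let $C_1$ be the largest value of $C_{K,b}$ over the time weights with $m\le16(m_0+2)$.

Define $v_0$ to be zero on a symmetric $\lambda$-null set that carries $\mu_s$, and $f^{-1/2}\mathbf 1\{f\ge R^{-2}\}$ elsewhere. Approximate $v_0$ in $L^2(\mu)$ by a continuous even function $v$ with $0\le v\le R$. The functions $\Delta v$, with $\Delta\in\Theta$ and $\|\Delta\|=1$, form a compact set. They can therefore be approximated uniformly by finitely many frequency weights. If both approximations are close enough, then for each such $\Delta$ one of these weights satisfies

$$\|\omega\|_\infty\le CR,\qquad\|\omega\sqrt f-\Delta\|\le C\delta,\qquad C_1\int\omega^2d\mu_s\le\delta^3.\tag{16}$$

Only these finitely many designs will be used, so $d=O(1)$.

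*Step 2 (the comparison).* Let $t$ be the first time at which $\|\theta_t-\theta_s\|\ge2\rho$ for some $s<t$. Then $t-s\ge2L$. For large $T$, we also have $\|\theta_u\|\le4\rho$ for all $u\le t+L$. Put $\Delta=(\theta_t-\theta_s)/\|\theta_t-\theta_s\|$, and take $\omega$ as in (16).

Let $N$ be the power of $16$ with $m_0+2\le L/N<16(m_0+2)$. Set

$$m=\lfloor L/N\rfloor-2,\qquad a_1=\min(\lceil t/N\rceil,I),\qquad a_2=\min(\lceil s/N\rceil,I).$$

For $|l|<m$, the points of block $a_1+l$ are within $(|l|+2)N<L$ of $t$. The same holds for block $a_2-l$ and $s$. Thus the two windows are disjoint.

If all these blocks lie in $[1:I]$, use the two-sided weights $b$ and put $k_0=2$. Otherwise, use the one-sided weights and put $k_0=1$. The one-sided windows point toward each other, so they always fit in the record. When they are needed, one of $a_1,a_2$ is within $m$ of an end of $[1:I]$, and its value of $\varpi$ is at least $1/(8m^2)$. In both cases,

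$$\|b\|^2\ge k_0m^3/3,\qquad x\le(k_0+o(1))\log(T/B^{2/3}).\tag{17}$$

Let $\vartheta_a$ be the value of $\theta$ at the first time of block $a$. For $b_l>0$, the Lipschitz condition gives

$$\langle\Delta,\vartheta_{a_1+l}-\vartheta_{a_2-l}\rangle\ge2\rho-\frac{2(|l|+2)N}B\ge\frac{2N}Bb_l.\tag{18}$$

Put $S=N^2\|b\|^2/(2B)$. Since $\rho\le4mN/B$ and $\|b\|_1\le m^2$, we have $N\rho\|b\|_1\le24S$. Also, $N\rho^2$ is of order $\log T$, and $S$ is of order $\sqrt{N\log T}$.

*Step 3 (linearization).* Superscripts indicate the process from which a quantity is computed. For each time $u$ in a block $a$ used by the comparison,

$$\|e^{\theta_u/2}-1-\vartheta_a/2\|_\infty\le C(N/B+\rho^2)\le C\rho\,(1/m+o(1)).$$

Together with (4), and with (15) applied to $\psi=\vartheta_a/\rho$, this yields

$$\mathsf E\sum_c\big|M^X_{ac}-(1+\tfrac12\vartheta_a(w_c))M^Y_{ac}\big|\le CN\rho\,(1/m+o(1)).$$

Consequently $|V_j^X-V_j^Y-\Gamma_j|\le e_j$, where $\mathsf E\sum_je_j\le C\delta S$ for large $T$, and

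$$\Gamma_j=\frac12\sum_{c\subset\mathcal K_j}\omega(w_c)\sum_lb_l\big[\vartheta_{a_1+l}(w_c)M^Y_{a_1+l,c}-\vartheta_{a_2-l}(w_c)M^Y_{a_2-l,c}\big].$$

The mean $\mathsf EM^Y_{ac}$ does not depend on $a$. Apply Lemma 3a) to $\phi=\omega\,(\vartheta_{a_1+l}-\vartheta_{a_2-l})/\rho$. By (16) and (18), for large $T$,

$$\mathsf E\sum_j\Gamma_j\ge\frac N4\sum_lb_l\Big(\frac{2N}Bb_l-C\delta\rho\Big)\ge(1-C\delta)S.$$

*Step 4 (fluctuations).* The sum $\sum_jV_j^Y$ has mean zero. By Lemma 2, $\sum_j(V_j^Y+\Gamma_j)$ has variance $O(N)=o(S^2)$. Each band has at most $\sqrt N$ retained indices, so the Cauchy–Schwarz inequality and (4) give $\mathsf E\|\Gamma\|^2=O(\rho^2N^{3/2})=o(N)$. Since $\|\theta_u\|\le1$, we have $\mathsf E\hat\sigma^2\le C$, and hence $\mathsf E\tau=O(\ell\sqrt{N\log T})=o(S)$.

By Lemma 3b) and (16), for large $T$,

$$\mathsf E\|V^Y\|^2\le(1+C\delta)\frac{N\|b\|^2}4,\qquad\mathrm{Var}\|V^Y\|\le2\delta^3N.$$

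Put $V'=V^Y+\Gamma$. By the Markov and Chebyshev inequalities, with probability at least $1-C\sqrt\delta-o(1)$,

$$\sum_jV'_j-2\tau-2\sum_je_j\ge(1-C\sqrt\delta)S,\qquad\|V'\|\le(1+C\delta)\frac{\sqrt N\,\|b\|}2.$$

By Lemma 1a) and b), the test rejects on this event provided that

$$(1-C\sqrt\delta)\,\frac{2S^2}{N\|b\|^2}>x.$$

Using (17) and $mN\ge(1-3\delta)L$, we obtain

$$\frac{2S^2}{N\|b\|^2}=\frac{N^3\|b\|^2}{2B^2}\ge(1-C\delta)\,k_0\frac{B\rho^3}6=(1-C\delta)(1+\eta)^3k_0\log(T/B^{2/3}).$$

In view of (17), the required inequality holds for small $\delta$ and large $T$. The smallest power over the class thus has lower limit at least $1-C\sqrt\delta$. The test does not depend on $\delta$, so we may let $\delta\to0$. ∎

## VII. CONCLUDING REMARKS

We have shown that stationarity of a Gaussian process can be tested, at every sample size, with no assumption on its spectrum. For the alternatives of Definition 1 and the carriers of Theorem 4, this guarantee leaves the detection boundary unchanged to first order.

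Several questions remain. The band widths and the enumeration of designs were chosen to keep the proofs short. They make the test very conservative on short records, and we make no claim about its performance there. The proof of Theorem 1 uses only a symmetric taper, disjoint symmetric bands, the actual leakage constant and (6), so there is room for tuning. We have also not determined the boundary for separation in mean square over time, or the exact constant for non-Gaussian linear processes.

## APPENDIX A
## PROOF OF LEMMA 3

*Part a).* First let $Y$ be unit white noise. Without tapering, its coefficients $U^0_{ak}$ are independent standard complex normal variables. Hence

$$\mathsf E\big|\,\|U^0_{ac}\|/\sqrt K-1\big|\le\mathsf E\big|\,\|U^0_{ac}\|^2/K-1\big|\le K^{-1/2}.$$

The choice of $h_K$ gives $\mathsf E\|U_{ac}-U^0_{ac}\|^2/K\le1/K$. Therefore $|\mathsf EM_{ac}/K-1|\le2K^{-1/2}$.

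The discarded indices form a vanishing fraction of all indices, so $\frac{2K}N\sum_c\phi(w_c)\to\int\phi\,d\lambda$ uniformly on compact sets of continuous even $\phi$. By (15) and (4), the claim follows when $\mu=\psi^2\lambda$ with $\psi\ge0$ continuous.

For a general density $f$, filter the same white noise by $\sqrt f$ and by a continuous even $\psi\ge0$. By (4), the two values of $\frac2N\sum_c\phi(w_c)\mathsf EM_{ac}$ differ by at most $\sqrt2\,\|\phi\|_\infty\|\sqrt f-\psi\|$. Letting $\psi\to\sqrt f$ in $L^2(\lambda)$ proves the claim when $\mu_s=0$.

By the triangle inequality, it remains to show that the singular component of $Y$ alone satisfies $\sum_c\mathsf EM_{ac}=o(N)$. Given $\delta>0$, take a compact $\lambda$-null set carrying all but $\delta^2$ of $\mu_s$. Cover it by finitely many open arcs of total measure at most $\delta^2$. By the Cauchy–Schwarz inequality and (4), the cells with $w_c$ in these arcs contribute at most $(\delta\sigma+o(1))N$. By (2), the other cells have $\sum_c\mathsf E\|U_{ac}\|^2\le(\delta^2+o(1))N$, so they contribute at most $(\delta+o(1))N$. Now let $\delta\to0$.

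*Part b).* Let $y\in[-1,1]^J$, and let $\phi$ be continuous and even. Denote by $D_\phi$ the polynomial (10) with

$$\chi_{a_1+l,c}=-\chi_{a_2-l,c}=y_jb_l\,\phi(w_c)\qquad\text{for }c\subset\mathcal K_j.$$

By (2), uniformly in $w$, $y$, $\zeta$ and the positions,

$$|D_1(w)|\le C_{K,b}\sqrt N\,(|y_j|+o(1))\quad\text{for }w\in\mathcal B_j,\qquad D_\phi(w)=\phi(w)D_1(w)+o(\sqrt N).\tag{19}$$

Indeed, the terms with $|\pm w_k-w|\ge2\pi q/N$ contribute $o(\sqrt N)$ in total. All other terms belong to the band that contains $w$, and they satisfy $\phi(w_c)=\phi(w)+o(1)$.

The windows are disjoint, $g^2\le1/N$, and all retained indices lie in $(0,N/2)$. Summing the squares of the coefficients (11) therefore gives

$$\int|D_\phi|^2d\lambda\le\frac K2\sum_{a,c}\chi_{ac}^2\le\frac{N\|b\|^2}2\Big(\int\phi^2d\lambda+o(1)\Big).$$

Combining this with (19), we get

$$\begin{aligned}\int|D_\omega|^2d\mu&=\int\omega^2|D_1|^2d\mu+o(N)\\&\le\frac{N\|b\|^2}2\int\phi^2d\lambda+C_{K,b}N\Big(\int|\omega^2f-\phi^2|\,d\lambda+\int\omega^2d\mu_s\Big)+o(N).\end{aligned}$$

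Since $\mathsf EV_j=0$, the quantity $\mathsf E\|V\|^2$ is the average of $\mathrm{Var}(\sum_jy_jV_j)$ over sign vectors $y$. Apply Lemma 2, let $N\to\infty$, and then let $\phi^2\to\omega^2f$ in $L^1(\lambda)$. This proves the first bound.

For the second bound, the gradient of $\|V\|$ equals $\sum_jy_j\nabla V_j$ with $y=V/\|V\|$ when $V\ne0$, and it vanishes almost everywhere on $\{V=0\}$. By (12) and (19), its squared norm is at most

$$C_{K,b}N\sum_jy_j^2\int_{\mathcal B_j}\omega^2d\mu+o(N)\le C_{K,b}N\int\omega^2d\mu_s+o(N),$$

because $\max_j\int_{\mathcal B_j}f\,d\lambda\to0$. The Gaussian Poincaré inequality completes the proof. ∎

## APPENDIX B
## PROOF OF THEOREM 4

Let $\rho=(1-\eta)\rho_*$ and $L=\lceil B\rho\rceil$. Consider triangles $\vartheta^{(r)}_t=(L-|t-t_r|)_+/B$. Place $n$ of them strictly inside each half of the record, with supports at least $L$ apart, where $n$ is of order $T/L$. A triangle from the first half minus a triangle from the second half defines a uniformly modulated member of $\mathcal A(\mu,\Theta,B,\rho)$.

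Let $P_0$ be the law of the record when $X=Y$. Fix one half and one sign, and let $P_r$ be the law of $e^{\pm\vartheta^{(r)}_t/2}Y(t)$. We show that

$$\Big\|\frac1n\sum_rP_r-P_0\Big\|_{\rm TV}\to0.\tag{20}$$

This suffices. The uniform mixture over pairs of triangles arises from two successive random multiplications, and neither can increase total variation distance. By (20) and the triangle inequality, that mixture also tends to $P_0$. The average power over the pairs is then at most $\alpha+o(1)$.

Put $z_r(t)=e^{\pm\vartheta^{(r)}_t/2}-1$. Then $\|z_r\|_\infty=O(\rho)$ and

$$Q\triangleq\|z_r\|^2=(1+o(1))\frac{B\rho^3}6=\big((1-\eta)^3+o(1)\big)\log n.$$

Let $\Sigma$ be the covariance operator of $Y$ on $\ell^2(\mathbb Z)$. It is bounded and has a bounded inverse. Define the finite-rank operators

$$\Phi_r=\Sigma^{-1/2}\mathrm{diag}(z_r)\Sigma^{1/2},\qquad E_r=\Phi_r+\Phi_r^\top+\Phi_r\Phi_r^\top.$$

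Both have operator norm $O(\rho)$ and squared Hilbert–Schmidt norm $O(Q)$. If a Gaussian sequence $\xi$ has covariance $\mathrm{Id}+E_r$, then the record extracted from $\Sigma^{1/2}\xi$ has law $P_r$. It is therefore enough to prove (20) for the laws of $\xi$, which we again denote by $P_r$ and $P_0$. They differ only on a finite-dimensional subspace. Let $\mathcal R_r=dP_r/dP_0$.

Let $\Pi(k)$ be the product of the $k$th Fourier coefficients of $f$ and $1/f$. By the Cauchy–Schwarz inequality and Parseval's identity, $\Pi$ is absolutely summable and $\sum_k\Pi(k)=1$. Expanding the product gives

$$\mathrm{tr}(E_rE_{r'})=2\sum_tz_r(t)z_{r'}(t)+2\sum_{s,t}z_r(s)z_{r'}(t)\Pi(s-t)+O(\rho Q),$$

and $\rho Q\to0$. For each fixed $k$, $\sum_tz_r(t)z_r(t+k)/Q\to1$. Dominated convergence therefore gives $\mathrm{tr}(E_r^2)=(4+o(1))Q$.

For $r\ne r'$, put $\Xi_{rr'}=\sum_{s,t}|z_r(s)z_{r'}(t)\Pi(s-t)|$. The separation of the supports implies

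$$\sum_{r'\ne r}\Xi_{rr'}\le\|z_r\|_1\|z_r\|_\infty\sum_{|k|\ge L}|\Pi(k)|=o(Q).$$

The squared Hilbert–Schmidt norm of $E_rE_{r'}$ is $O(\rho^2Q)=o(1)$. A Gaussian integral then gives, uniformly in $r\ne r'$,

$$\mathsf E_0[\mathcal R_r\mathcal R_{r'}]=\det(\mathrm{Id}-E_rE_{r'})^{-1/2}\le e^{\Xi_{rr'}+o(1)}.$$

Since $\sum_{r'}(e^{\Xi_{rr'}}-1)\le\exp(\sum_{r'}\Xi_{rr'})$, it follows that

$$\frac1{n^2}\sum_{r\ne r'}\mathsf E_0[\mathcal R_r\mathcal R_{r'}]\le(1+o(1))\Big(1+\frac{e^{o(Q)}}n\Big)=1+o(1).\tag{21}$$

Under $P_r$, $\log\mathcal R_r$ has the law of $\frac12\sum_k\{\epsilon_kZ_k^2-\log(1+\epsilon_k)\}$, where the $\epsilon_k$ are the eigenvalues of $E_r$ and the $Z_k$ are independent standard normal variables. Its mean is $(1+o(1))Q$ and its variance is $O(Q)$. Hence $P_r(\mathcal R_r\le n^{1-\eta})\to1$.

Let $\widetilde{\mathcal R}=n^{-1}\sum_r\mathcal R_r\mathbf 1\{\mathcal R_r\le n^{1-\eta}\}$. Then $\mathsf E_0\widetilde{\mathcal R}\to1$, and (21) gives $\mathsf E_0\widetilde{\mathcal R}^2\le n^{-\eta}+1+o(1)$. Thus $\widetilde{\mathcal R}\to1$ in $L^1(P_0)$. The difference $n^{-1}\sum_r\mathcal R_r-\widetilde{\mathcal R}$ is nonnegative and its mean tends to zero. This proves (20). ∎

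## APPENDIX C
## PROOF OF THEOREM 5

Use only the design with $K=m=1$ and $\omega\equiv1$. Then $\sum_jV_j=F_{a_1}-F_{a_2}$, where $F_a=\sum_k|U_{ak}|$. The test rejects if $T\ge T_0$ and

$$F_{a_1}-F_{a_2}>C'\hat\sigma\sqrt{Nx}$$

for some comparison. The constants $T_0$ and $C'$ depend only on $\alpha$ and $\varsigma$. Inequality (7) extends to the functions below by truncating the filter and passing to the limit in mean square.

*Level.* Let $X\in\mathcal L(\varsigma)$ have variance $\sigma^2>0$. The function $F_a$ is the maximum over $\zeta$ of the linear forms in $X$ with coefficients (11). It is therefore convex in the innovations, with Lipschitz constant at most $\sup_\zeta(\int|D|^2d\mu)^{1/2}\le C\sigma\sqrt N$. Its mean does not depend on $a$. By (7) and (6), with probability at least $1-\alpha/3$, every comparison satisfies $F_{a_1}-F_{a_2}\le C\varsigma\sigma\sqrt{Nx}$.

It remains to find $u=u(\alpha,\varsigma)>0$ such that $\mathsf P(\hat\sigma<u\sigma)\le\alpha/3$ for $T\ge T_0$. We can then take $C'=C\varsigma/u$. Let $s^2$ be the largest eigenvalue of the covariance matrix of the record, and let $\delta>0$ be small.

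Suppose first that $s^2\le\delta T\sigma^2$. Then $\hat\sigma$ is convex in the innovations with Lipschitz constant at most $\sqrt\delta\,\sigma$. By (7), $\mathrm{Var}(\hat\sigma)\le2\varsigma^2\delta\sigma^2$. Since $\mathsf E\hat\sigma^2=\sigma^2$, Chebyshev's inequality gives $\mathsf P(\hat\sigma<\sigma/2)\le\alpha/3$ for a suitable $\delta=\delta(\alpha,\varsigma)$.

Otherwise, let $v$ be a unit eigenvector for $s^2$. The sum $\sum_tv_tX(t)$ has variance greater than $\delta T\sigma^2$. By the Cauchy–Schwarz inequality, each innovation enters it with a coefficient of modulus at most $\sigma$. Since $\hat\sigma\ge T^{-1/2}|\sum_tv_tX(t)|$, the Berry–Esseen theorem gives

$$\mathsf P(\hat\sigma<u\sigma)\le\frac u{\sqrt\delta}+\frac{C\varsigma^3}{\sqrt{\delta T}}.$$

This is at most $\alpha/3$ for small $u$ and large $T_0$.

*Power.* Choose $N,a_1,a_2$ as in Section V-B. By (7), the innovations have a fourth moment bounded in terms of $\varsigma$. The coefficients of $Y_2$ therefore satisfy $\mathsf E|U_{ak}|^4\le C(\mathsf E|U_{ak}|^2)^2$, and Hölder's inequality gives $\mathsf E|U_{ak}|\ge c_0s_{2k}$, with $c_0$ depending on $\varsigma$. By (13) and the covering argument that follows it, $F_{a_1}-F_{a_2}$ has mean at least $c_0\rho\gamma\sigma N$ when computed from $Y_1$ and $Y_2$.

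Its standard deviation is at most $C\sigma\sqrt N$ by (7). By (4), replacing $Y_1$ and $Y_2$ by $X$ changes it by at most $C\sigma N\epsilon$ in mean absolute value. The threshold has mean at most $C\sigma\sqrt{N\Lambda}$. Markov's inequality now gives the claim when $C_*$ is large. ∎

## REFERENCES

[1] Y. Xiang, J. Ding, and V. Tarokh, "Estimation of the evolutionary spectra with application to stationarity test," *IEEE Trans. Signal Process.*, vol. 67, 2019.

[2] M. B. Priestley, "Evolutionary spectra and non-stationary processes," *J. Roy. Statist. Soc. B*, vol. 27, 1965.

[3] M. B. Priestley and T. Subba Rao, "A test for non-stationarity of time-series," *J. Roy. Statist. Soc. B*, vol. 31, 1969.

[4] D. J. Thomson, "Spectrum estimation and harmonic analysis," *Proc. IEEE*, vol. 70, 1982.

[5] M. Friedman, "The use of ranks to avoid the assumption of normality implicit in the analysis of variance," *J. Amer. Statist. Assoc.*, vol. 32, 1937.

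[6] R. Dahlhaus, "Fitting time series models to nonstationary processes," *Ann. Statist.*, vol. 25, 1997.

[7] R. von Sachs and M. H. Neumann, "A wavelet-based test for stationarity," *J. Time Ser. Anal.*, vol. 21, 2000.

[8] E. Paparoditis, "Testing temporal constancy of the spectral structure of a time series," *Bernoulli*, vol. 15, 2009.

[9] Y. Dwivedi and S. Subba Rao, "A test for second-order stationarity of a time series based on the discrete Fourier transform," *J. Time Ser. Anal.*, vol. 32, 2011.

[10] P. Preuß, M. Vetter, and H. Dette, "A test for stationarity based on empirical processes," *Bernoulli*, vol. 19, 2013.

[11] J. Yang and Z. Zhou, "Spectral inference under complex temporal dynamics," arXiv:1812.07706.

[12] J. B. Hill and T. Li, "A global wavelet based bootstrapped test of covariance stationarity," arXiv:2210.14086.

[13] A. Casini and P. Perron, "Change-point analysis of time series with evolutionary spectra," arXiv:2106.02031.

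[14] F. Enikeeva, A. Munk, M. Pohlmann, and F. Werner, "Bump detection in the presence of dependency: Does it ease or does it load?" arXiv:1906.08017.

[15] O. V. Lepski and A. B. Tsybakov, "Asymptotically exact nonparametric hypothesis testing in sup-norm and at a fixed point," *Probab. Theory Related Fields*, vol. 117, 2000.

[16] L. Dümbgen and V. G. Spokoiny, "Multiscale testing of qualitative hypotheses," *Ann. Statist.*, vol. 29, 2001.

[17] J. Theiler, S. Eubank, A. Longtin, B. Galdrikian, and J. D. Farmer, "Testing for nonlinearity in time series: The method of surrogate data," *Physica D*, vol. 58, 1992.

[18] P. Borgnat, P. Flandrin, P. Honeine, C. Richard, and J. Xiao, "Testing stationarity with surrogates: A time-frequency approach," *IEEE Trans. Signal Process.*, vol. 58, 2010.

[19] K. S. Chan, "On the validity of the method of surrogate data," *Fields Inst. Commun.*, vol. 11, 1997.

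[20] K. D. Harris, "A shift test for independence in generic time series," arXiv:2012.06862.

[21] A. Bhandari, "Measuring the arrow of time: Identification, estimation, and inference for directional structure in multivariate time series," arXiv:2608.13431.

[22] R. L. Berger and D. D. Boos, "P values maximized over a confidence set for the nuisance parameter," *J. Amer. Statist. Assoc.*, vol. 89, 1994.

[23] D. Preinerstorfer and B. M. Pötscher, "On size and power of heteroskedasticity and autocorrelation robust tests," *Econometric Theory*, vol. 32, 2016.

[24] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*. Oxford Univ. Press, 2013.
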